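# Adapting to an unknown set of priors: exact conditions and sharp bounds for the frequentist reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to combine an unbiased estimator with a more precise but biased one when the prior on the bias lies in a set that is itself unknown. Delatte (2026) showed that, under an integral condition on the class of sets, this minimax regret problem reduces to a frequentist game, and asked for a characterization of the classes for which the reduction holds. We give a necessary and sufficient condition in terms of Fisher information. We then remove the condition for every class whose sets are closed under decreasing the size of the bias. For these classes and every variance ratio, the values of the two games differ by at most $\pi^2$, and this constant is best possible. Finally, as the biased estimator becomes more precise, a single closed-form estimator solves both games up to a vanishing additive error, uniformly over all such classes.

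KEYWORDS: adaptive estimation; robust Bayes; minimax regret; Fisher information

## 1 Introduction

### 1.1 Motivation and results

A researcher with a small randomized experiment and a large observational study must decide how much bias to allow for in the latter. In the robust Bayesian framework of Delatte (2026), this allowance is a set of priors on the bias. A researcher who will not commit to one set can minimize the worst ratio, over a class of sets, between her risk and that of an oracle who knows the set.

This problem is hard because Nature chooses both a set and a prior in it. The main theorem of Delatte (2026, Theorem 3.1) replaces it with a frequentist game in which Nature only chooses a bias. The theorem requires an integral inequality for every prior in every set, and gives no guarantee when the inequality fails. Remark 3.5 of that paper leaves the characterization of the reduction open. We improve the theorem in three ways.

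First, we find the exact condition. Theorem 2.1 shows that the Bayesian and frequentist criteria agree for all estimators if and only if a weaker inequality, involving Fisher information, holds. The weaker inequality covers natural classes that the original one excludes. Proposition 2.2 gives a companion characterization of equality between the optimal values at all variance ratios, and shows that a minimax regret estimator always exists.

Second, we prove a reduction with no integral condition. We call a class *solid* if each of its sets is closed under making the bias smaller in absolute value. This covers moment bounds, support bounds, contamination, quantile bounds, tail bounds and their intersections. Theorem 3.2 shows that, for every solid class and every variance ratio,

$$\text{frequentist value}\ \le\ \text{minimax regret}\ \le\ \text{frequentist value}+\pi^2 .$$

The upper bound is achieved by clipping a solution of the frequentist game. The constant $\pi^2$ cannot be lowered.

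Third, we solve both games when the observational study is large. Theorem 4.1 gives their values up to an additive error that vanishes uniformly over solid classes. It also gives one closed-form estimator that attains these values to the same accuracy without using the class. This supports, in the limit, the simulation finding of Delatte (2026) that the choice of class matters little.

Sections 2, 3 and 4 present these results in turn. Appendix A contains the proofs.

### 1.2 Literature review

The criterion goes back to Hodges and Lehmann (1952) and Bickel (1983, 1984), who balance the risk at zero bias against the maximal risk. Armstrong, Kline, and Sun (2025) adapt over all bounds on the bias and reduce that problem to a weighted minimax problem. They also find the leading logarithmic term of its value when the biased estimator is very precise; see also Tsybakov (1998). Lau (2026) and Yao and Yin (2026) extend their criterion to several outcomes and to functional biases. In all these papers the oracle knows a set of parameter values, so the reduction is an exchange of suprema. The question studied here arises with sets of priors, for which the closest result is that of Delatte (2026).

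Several of our tools are classical. Section 2 applies the identity of Brown (1971) to signed measures and removes randomization as in Dvoretzky, Wald, and Wolfowitz (1951). Section 3 integrates the information inequality following Brown and Low (1991), and borrows the term "solid" from Donoho, Liu, and MacGibbon (1990). The link between large parameter sets and minimal Fisher information is due to Levit (1980) and Bickel (1981); see Feldman (1991) for moment constraints.

The calculations in Section 4 are close to those of Johnstone (1994), who expands the minimax risk for a sparse normal mean beyond first order. The first two terms of (4) below are those of his expansion. Han (2026) compares the maximal risks of posterior means in that model to higher order. These results concern the maximal risk. To treat all classes at once, we need a constrained risk inequality, in the sense of Brown and Low (1996), that one estimator attains simultaneously at every bias up to the peak of its risk. The estimator itself has a familiar spike-and-slab form (Mitchell and Beauchamp, 1988).

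**Notation.** We write $\phi$ and $\Phi$ for the density and distribution function of $Z\sim\mathcal N(0,1)$. Priors are denoted by $P,Q$, and $\pi=3.14\ldots$. An estimator $h$ of $b$ based on $D=b+Z$ has risk $R(h,b)=\mathbb E_b(h(D)-b)^2$ and integrated risk $B(h,P)=\int R(h,b)\,dP(b)$. We set $B^*(\Gamma)=\inf_h\sup_{P\in\Gamma}B(h,P)$, and $\rho(m)$ is the minimax risk over $[-m,m]$. For smooth $f\ge0$, $I(f)=\int_{\{f>0\}}(f')^2/f$.

## 2 Exact conditions for the frequentist reduction

### 2.1 The regret problem and the reduced game

Let $\hat\tau_{\rm RCT}\sim\mathcal N(\tau,\sigma^2_{\rm RCT})$ and $\hat\tau_{\rm OS}\sim\mathcal N(\tau+b,\sigma^2_{\rm OS})$ be independent. Choose units so that $D=\hat\tau_{\rm OS}-\hat\tau_{\rm RCT}$ has variance one, and put $w=\sigma^2_{\rm RCT}$ and $\kappa=\sigma^2_{\rm OS}/\sigma^2_{\rm RCT}>0$. The equivariant estimators of $\tau$ are

$$(1-w)\hat\tau_{\rm RCT}+w[\hat\tau_{\rm OS}-h(D)],$$

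with risk $w^2(\kappa+R(h,b))$ (Delatte, 2026, Section 2.1). We therefore work with $h$.

A *class* is a family $\{\Gamma(\eta):\eta\in S\}$ of nonempty sets of priors on $b$ that includes $\{\delta_0\}$ and whose union is weakly dense in the set of all priors. For increasing families indexed by $[0,\infty)$, this is the standing assumption of Delatte (2026). We do not require the sets to be nested. Define

$$\beta(\eta)=B^*(\Gamma(\eta))\in[0,1],\qquad u(b)=\inf\{\beta(\eta):\delta_b\in\Gamma(\eta)\},$$

with $\inf\emptyset=1$. We assume that $u$ is Borel, which is automatic in Sections 3 and 4. The two criteria are

$$\mathcal A(h)=\sup_{\eta}\sup_{P\in\Gamma(\eta)}\frac{\kappa+B(h,P)}{\kappa+\beta(\eta)},\qquad \mathcal C(h)=\sup_b\frac{\kappa+R(h,b)}{\kappa+u(b)} .$$

The minimax regret is $V_\kappa=\inf_h\mathcal A(h)$, and the frequentist value is $F_\kappa=\inf_h\mathcal C(h)$.

We always have $\mathcal C\le\mathcal A$. Indeed, if $\delta_b$ lies in some set, the ratio at $b$ is at most $\mathcal A(h)$ by definition of $u$. Otherwise we approximate $\delta_b$ weakly, and use $\beta\le1$ and the lower semicontinuity of $R(h,\cdot)$.

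Theorem 3.1 of Delatte (2026) concerns increasing classes in which each $\delta_b$ belongs to a smallest set. It states that $V_\kappa=F_\kappa$ if

$$\int u\,dP\le\beta(\eta)\quad\text{for all }\eta\text{ and all }P\in\Gamma(\eta).\tag{J}$$

Its proof establishes the identity $\mathcal A=\mathcal C$, which is what transfers solutions from one game to the other.

### 2.2 Necessary and sufficient conditions

Condition (J) treats the risk as an arbitrary function lying below a multiple of $\kappa+u$. Gaussian risk functions are more constrained, and the following relation captures how. For a finite measure $\mu\ge0$ and a prior $P$, write $\mu\succeq P$ if $f=(\mu-P)*\phi$ satisfies

$$f\ge0\qquad\text{and}\qquad I(f)\le(1+\kappa)\int f .$$

Set

$$U_\kappa(P)=\inf_{\mu\succeq P}\int(\kappa+u)\,d\mu .$$

**Theorem 2.1.** *For every class, every $\kappa>0$ and every prior $P$,*

$$\sup_{h:\,\mathcal C(h)<\infty}\frac{\kappa+B(h,P)}{\mathcal C(h)}=U_\kappa(P).\tag{1}$$

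*Consequently, $\mathcal A(h)=\mathcal C(h)$ for all $h$ if and only if*

$$U_\kappa(P)\le\kappa+\beta(\eta)\quad\text{for all }\eta\text{ and all }P\in\Gamma(\eta).\tag{U}$$

Taking $\mu=P$ shows that (J) implies (U), which recovers the earlier theorem. When (U) fails, (1) shows that the supremum of $\mathcal A/\mathcal C$ equals the supremum of $U_\kappa(P)/(\kappa+\beta(\eta))$ over $\eta$ and $P\in\Gamma(\eta)$.

**Example 2.1.** The sets $\Gamma(\eta)=\{P:P(|b|>\theta\eta)\le\eta\}$, $\eta\ge0$, are the Prokhorov balls around $\delta_0$ for the variable $b/\theta$. They violate (J) for every $\theta>0$. For all sufficiently small $\theta$, they satisfy (U) at every $\kappa\le1$.

Equality of the optimal values has a characterization by duality. Let $\mathcal K$ be the convex hull of the pairs $(P,\beta(\eta))$ with $P\in\Gamma(\eta)$. For $t>0$, put

$$G(t)=\sup\{B^*(\{P\})-t':(P,t')\in\mathcal K,\ t'\le t\}.$$

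Define $G_0$ in the same way from the set $\mathcal K_0$ of pairs $(Q,\int u\,dQ)$, where $Q$ ranges over all priors. Neither function depends on $\kappa$.

**Proposition 2.2.** *For every class and every $\kappa>0$, both $\mathcal A$ and $\mathcal C$ have minimizers, and*

$$V_\kappa=1+\sup_{t>0}\frac{G(t)}{\kappa+t},\qquad F_\kappa=1+\sup_{t>0}\frac{G_0(t)}{\kappa+t}.$$

*Moreover, $V_\kappa=F_\kappa$ for all $\kappa>0$ if and only if $G=G_0$.*

## 3 The reduction without the integral condition

### 3.1 Solid classes

Checking (J) or (U) requires information about the oracle risks. The next property can be read off the definition of the sets.

A set $\Gamma$ is *solid* if, whenever the law of $b$ is in $\Gamma$ and $|b'|\le|b|$ almost surely, the law of $b'$ is in $\Gamma$. A class is solid if all its sets are. Any collection of upper bounds on moments, quantiles or tail probabilities of $|b|$ defines a solid set. The three classes studied by Delatte (2026) are solid.

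Write $R^\uparrow(h,t)=\sup_{|b|\le t}R(h,b)$.

**Lemma 3.1.** *If $\Gamma$ is solid and $P\in\Gamma$, then for every $h$,*

$$\sup_{Q\in\Gamma}B(h,Q)\ge\int R^\uparrow(h,|b|)\,dP(b).$$

*In particular, $B^*(\Gamma)\ge\int\rho(|b|)\,dP(b)$.*

### 3.2 A sharp bound on the error of the reduction

Given $h$, let $h^\circ(x)$ be the projection of $(h(x)-h(-x))/2$ onto the interval with endpoints $0$ and $1.1x$.

**Theorem 3.2.** *For every solid class, every $\kappa>0$ and every $h$ with $\mathcal C(h)<\infty$,*

$$\mathcal A(h^\circ)\le\mathcal C(h)+\pi^2 .$$

*Hence*

$$F_\kappa\le V_\kappa\le F_\kappa+\pi^2 .$$

*The constant is best possible. For the increasing class of closed, convex, solid sets*

$$\Gamma(\eta)=\big\{P:\ P(|b|\le\eta)=1,\ \ P(|b|\le\log(1+\eta))\ge e^{-\eta}\big\},\qquad\eta\ge0,\tag{2}$$

*we have $V_\kappa-F_\kappa\to\pi^2$ as $\kappa\to0$.*

The class (2) meets every hypothesis of the earlier theorem except (J), so that theorem becomes false if (J) is simply deleted. Both values diverge as $\kappa\to0$ (see Section 4), so the relative error of the reduction tends to zero uniformly over solid classes. At moderate $\kappa$ the additive bound may be conservative.

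*Remark 3.1.* The proof uses only the risk of $h$ at zero and its maximal risk. It therefore also shows that adapting over any solid class costs at most $\pi^2$ more than adapting over the two sets $\{b=0\}$ and $\{b\in\mathbb R\}$ of Bickel (1984).

## 4 A closed-form solution for large observational studies

### 4.1 One estimator for all solid classes

For small $\kappa$, set

$$L=\log\frac1\kappa,\qquad \varepsilon=\sqrt{\frac{\log L}{L}},\qquad \lambda=\sqrt{2L-\log(\pi L)+4\varepsilon},$$

and define

$$h_\kappa(x)=\frac{x}{1+e^{(\lambda^2-x^2)/2}} .\tag{3}$$

This is the posterior mean under Lebesgue measure plus an atom of mass $1/\phi(\lambda)$ at zero. The values of the games are expressed through

$$q(b)=b^2\Phi(\lambda-b)-\lambda\phi(\lambda-b),\qquad \bar q(t)=\max_{0\le b\le t}q(b),\qquad \Lambda_\kappa=\max_{b\ge0}q(b).$$

We show in the Appendix that

$$\Lambda_\kappa=2L-2\sqrt{2L\log L}+O\big(\sqrt{L/\log L}\big).\tag{4}$$

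**Theorem 4.1.** *As $\kappa\to0$, uniformly over all solid classes,*

$$\mathcal A(h_\kappa)=V_\kappa+O(\varepsilon),\qquad \mathcal C(h_\kappa)=F_\kappa+O(\varepsilon),$$

*and*

$$V_\kappa=\sup_\eta\sup_{P\in\Gamma(\eta)}\frac{\int\bar q(|b|)\,dP(b)}{\kappa+\beta(\eta)}+O(\varepsilon),\qquad F_\kappa=\sup_b\frac{\bar q(|b|)}{\kappa+u(b)}+O(\varepsilon).\tag{5}$$

The minimization over estimators has disappeared from (5). The same estimator is nearly optimal in both games even when their values stay apart, as they do for the class (2).

### 4.2 Examples: scale classes and contamination

Let $\Gamma$ be solid, convex and weakly compact, with $\max\{b:\delta_b\in\Gamma\}=1$. The *scale class* generated by $\Gamma$ has as $\Gamma(\eta)$, $\eta\ge0$, the laws of $\eta X$ where the law of $X$ is in $\Gamma$. Examples are $L^p$ balls for $0<p\le\infty$, weak $L^p$ balls and sub-Gaussian Orlicz balls. Let $I^*\in(0,\pi^2]$ be the smallest Fisher information for location of a law in $\Gamma$.

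**Corollary 4.2.** *For every scale class, whether or not (J) holds, as $\kappa\to0$,*

$$V_\kappa=\Lambda_\kappa+I^*+o(1),\qquad F_\kappa=\Lambda_\kappa+I^*+o(1).$$

*For the contamination class $\Gamma(\eta)=\{P:P(b\ne0)\le\eta\}$, $0\le\eta<1$, both values are $\Lambda_\kappa+o(1)$.*

The least informative law is normal under a second-moment bound and has a squared-cosine density under a support bound (Bickel, 1981). This gives the minimax regret for the three classes of Delatte (2026). The last row is the problem of Armstrong, Kline, and Sun (2025).

| Class | Minimax regret |
|---|---|
| Contamination | $\Lambda_\kappa+o(1)$ |
| Second-moment bound | $\Lambda_\kappa+1+o(1)$ |
| Support bound | $\Lambda_\kappa+\pi^2+o(1)$ |

*Remark 4.1.* Soft thresholding, which both papers use as an approximation, is not optimal to this order. With threshold $t$, its maximal risk is $1+t^2$ and its risk at zero is asymptotic to $4\phi(t)/t^3$. A regret below $2L$ therefore forces $t^2\ge2L-O(\log L)$. By (4), its regret exceeds $V_\kappa$ by at least $(2-o(1))\sqrt{2L\log L}$. The rates in this section are logarithmic, and we make no claim about how the two estimators rank at moderate $\kappa$.

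## References

- ARMSTRONG, T. B., P. KLINE, AND L. SUN (2025): "Adapting to misspecification," *Econometrica*, 93(6), 1981–2005.
- BICKEL, P. J. (1981): "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Annals of Statistics*, 9, 1301–1309.
- BICKEL, P. J. (1983): "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*, 511–528. Academic Press.
- BICKEL, P. J. (1984): "Parametric robustness: small biases can be worthwhile," *Annals of Statistics*, 12, 864–879.
- BROWN, L. D. (1971): "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Annals of Mathematical Statistics*, 42, 855–903.
- BROWN, L. D., AND M. G. LOW (1991): "Information inequality bounds on the minimax risk (with an application to nonparametric regression)," *Annals of Statistics*, 19, 329–337.
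- BROWN, L. D., AND M. G. LOW (1996): "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, 24, 2524–2535.
- DELATTE, P. (2026): "Adaptive bias-variance trade-off: a robust Bayesian approach," working paper, October 23.
- DONOHO, D. L., R. C. LIU, AND B. MACGIBBON (1990): "Minimax risk over hyperrectangles, and implications," *Annals of Statistics*, 18, 1416–1437.
- DVORETZKY, A., A. WALD, AND J. WOLFOWITZ (1951): "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Annals of Mathematical Statistics*, 22, 1–21.
- FELDMAN, I. (1991): "Constrained minimax estimation of the mean of the normal distribution with known variance," *Annals of Statistics*, 19, 2259–2265.
- HAN, D. (2026): "Higher-order risk comparisons of oracle-calibrated global–local priors," arXiv:2610.24352.
- HODGES, J. L., AND E. L. LEHMANN (1952): "The use of previous experience in reaching statistical decisions," *Annals of Mathematical Statistics*, 23, 396–407.
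- JOHNSTONE, I. M. (1994): "On minimax estimation of a sparse normal mean vector," *Annals of Statistics*, 22, 271–289.
- JOHNSTONE, I. M. (2019): *Gaussian Estimation: Sequence and Wavelet Models*, book draft.
- LAU, C. P. (2026): "Aggregating treatment effects across multiple outcomes," arXiv:2611.05456.
- LEVIT, B. YA. (1980): "On asymptotic minimax estimates of the second order," *Theory of Probability and Its Applications*, 25, 552–568.
- MITCHELL, T. J., AND J. J. BEAUCHAMP (1988): "Bayesian variable selection in linear regression," *Journal of the American Statistical Association*, 83, 1023–1032.
- TSYBAKOV, A. B. (1998): "Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes," *Annals of Statistics*, 26, 2420–2469.
- YAO, Z., AND G. YIN (2026): "Functional minimax adaptation for robust augmentation of randomized trials with external controls," arXiv:2612.21641.

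## Appendix A Proofs

### A.1 Proofs for Section 2

We use the following minimax theorem (Johnstone, 2019, Appendix A). Let $\mathcal H$ be compact and convex, and let $\mathcal M$ be convex. If $J:\mathcal H\times\mathcal M\to(-\infty,\infty]$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal H}\sup_{\mathcal M}J=\sup_{\mathcal M}\min_{\mathcal H}J$.

**Proof of Theorem 2.1.** For functions $\psi,v$, put

$$r_{\psi,v}(b)=1+\kappa+\int[v(x)+2\psi(x)(x-b)]\,\phi(x-b)\,dx .$$

If $h(x)=x+\psi(x)$, then $\kappa+R(h,\cdot)=r_{\psi,\psi^2}$. Suppose that $\psi^2\le v$ and that $\mathbb E_bv(D)$ is bounded in $b$. For a finite signed measure $\sigma$ and $f=\sigma*\phi$, Fubini's theorem gives

$$\int r_{\psi,v}\,d\sigma=(1+\kappa)\int f+\int(vf-2\psi f').\tag{6}$$

Let $c\le1+\kappa$ denote the left side of (1).

*Step 1: $c\le U_\kappa(P)$.* Let $\mu\succeq P$ and $f=(\mu-P)*\phi$. Let $\mathcal C(h)<\infty$, so that $h$ has bounded risk. We have $\psi^2f-2\psi f'\ge-(f')^2/f$ where $f>0$, and $f'=0$ where $f=0$. By (6), $\int(\kappa+R(h,\cdot))\,d(\mu-P)\ge0$. Hence

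$$\kappa+B(h,P)\le\int(\kappa+R(h,\cdot))\,d\mu\le\mathcal C(h)\int(\kappa+u)\,d\mu .$$

*Step 2: randomized estimators.* Let $\mathcal H_n=\{(\psi,v)\in L^\infty\times L^\infty:\psi^2\le v\le n^2\}$. The inequality $\psi^2\le v$ is equivalent to $2t\psi-t^2\le v$ for all rational $t$, so $\mathcal H_n$ is convex and weak-star compact.

Fix $(\psi,v)\in\mathcal H_n$ and put $z=\sqrt{v-\psi^2}$. By Lyapunov's convexity theorem, there is $\xi_j:\mathbb R\to\{-1,1\}$ such that $\xi_jz$ and $\xi_jz\psi$ integrate to zero on each interval $[i/j,(i+1)/j)$, $i\in\mathbb Z$. The estimator $h_j=x+\psi+\xi_jz$ satisfies

$$\kappa+R(h_j,b)-r_{\psi,v}(b)=2\int\xi_jz\,[\psi(x)+(x-b)]\,\phi(x-b)\,dx .$$

The right side is $O(n^2/j)$ uniformly in $b$, because $\phi$ and $x\phi(x)$ have bounded variation. Letting $j\to\infty$ gives $r_{\psi,v}\ge\kappa$ and

$$\int r_{\psi,v}\,dP\le c\sup_b\frac{r_{\psi,v}(b)}{\kappa+u(b)}=\sup_{\mu\in\mathcal M}\int r_{\psi,v}\,d\mu .$$

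Here $\mathcal M$ consists of the finitely supported $\mu\ge0$ with $\int(\kappa+u)\,d\mu\le c$. These have mass at most $c/\kappa$.

*Step 3: an approximate solution.* Fix $\gamma\in(0,1)$. Let $P_0$ be the restriction of $P$ to a compact interval of mass at least $1-\gamma$. By Step 2, $\min_{\mathcal H_n}\sup_{\mathcal M}\int r_{\psi,v}\,d(\mu-P_0)\ge0$. The minimax theorem and (6) give $\mu_n\in\mathcal M$ such that $f_n=(\mu_n-P_0)*\phi$ satisfies

$$\int(2\psi f_n'-vf_n)\le(1+\kappa)\int f_n+\frac1n\qquad\text{for all }(\psi,v)\in\mathcal H_n.\tag{7}$$

Taking $\psi=0$ and $v=n^2\mathbf 1\{f_n<0\}$ gives $\int f_n^-=O(n^{-2})$. The $f_n$ are uniformly Lipschitz, so $\|f_n^-\|_\infty\to0$.

*Step 4: an exact solution.* Let $\ell(x)=e^{-|x|}/2$, $\nu_n=\gamma(\mu_n+P_0)*\ell$ and $g_n=\nu_n*\phi$. Then $|g_n'|\le g_n$. Since $|\phi'|\le C_0\,\ell*\phi$ for some constant $C_0$, we also have $|f_n'|\le C_0g_n/\gamma$.

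Outside a compact set that does not depend on $n$,

$$f_n^-\le P_0*\phi\le\tfrac\gamma2P_0*\ell*\phi\le g_n/2 .$$

On that compact set, $g_n$ is bounded below uniformly in $n$ and $f_n^-\to0$ uniformly. Thus, for large $n$, $f=f_n+g_n\ge g_n/2$ everywhere, and $\psi=f'/f$ satisfies $|\psi|\le2(1+C_0/\gamma)\le n$. Applying (7) with $v=\psi^2$ gives

$$I(f)=\int(2\psi f'-\psi^2f)\le(1+\kappa)\int f_n+\frac1n+I(g_n).$$

Now $I(g_n)\le\int g_n$, and $1/n\le\kappa\gamma(1-\gamma)\le\kappa\int g_n$ for large $n$. So $I(f)\le(1+\kappa)\int f$, which means that $\mu=\mu_n+\nu_n+(P-P_0)\succeq P$. Finally,

$$\int(\kappa+u)\,d\mu\le c+(1+\kappa)\gamma(c/\kappa+2).$$

Letting $\gamma\to0$ proves (1). By (1), condition (U) is equivalent to $\mathcal A\le\mathcal C$, and the reverse inequality always holds. $\square$

We record one fact for later use. By dominated convergence,

$$\frac{B^*(\{(1-t)\delta_0+t\delta_2\})}{t}=4\int\frac{(1-t)\phi(x)\phi(x-2)}{(1-t)\phi(x)+t\phi(x-2)}\,dx\to4\qquad(t\to0).$$

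Hence there is $t_0\in(0,1/2)$ such that

$$B^*(\{(1-t)\delta_0+t\delta_2\})\ge2t\qquad\text{for }0\le t\le t_0.\tag{8}$$

**Proof for Example 2.1.** Soft thresholding has a bounded continuous risk that is below one at zero, so $\beta(\eta)<1$ for small $\eta>0$. For such $\eta$, the prior $P=(1-\eta)\delta_{\theta\eta}+\eta\delta_\theta$ lies in $\Gamma(\eta)$ and

$$\int u\,dP=(1-\eta)\beta(\eta)+\eta>\beta(\eta).$$

Thus (J) fails.

Let $\ell_2(x)=e^{-|x|/2}/4$. For $|b|\le1$, put $d=\phi-\phi(\cdot-b)$ and $g=K|b|\,\ell_2*\phi$. By the mean value theorem, a universal $K\ge1$ ensures that $|d|,|d'|\le g/4$. Since $|g'|\le g/2$, we get $d+g\ge3g/4$ and $I(d+g)\le\frac34\int g=\frac34\int(d+g)$. Therefore $\delta_0+K|b|\ell_2\succeq\delta_b$. For $\kappa\le1$, Theorem 2.1 gives

$$\kappa+R(h,b)\le\mathcal C(h)\big(\kappa+\min(1,2K|b|)\big),$$

a bound that is trivial for $|b|>1$. If $\theta\le t_0/(2K)$, $\eta\le1$ and $P\in\Gamma(\eta)$, it follows that

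$$\kappa+B(h,P)\le\mathcal C(h)\big(\kappa+\eta+t_0\eta(1-\eta)\big).$$

The function $\eta\mapsto\sup\{B^*(\{Q\}):Q(b\ne0)\le\eta\}-\eta$ is concave and vanishes at $0$ and $1$. By (8), it is at least $t_0$ at $t_0$. Hence $\beta(\eta)\ge\eta+t_0\eta(1-\eta)$ on $[0,1]$. Since $\Gamma(\eta)=\Gamma(1)$ for $\eta\ge1$, we obtain $\mathcal A\le\mathcal C$, which is (U). $\square$

**Proof of Proposition 2.2.** The set $\mathcal M=\{P/(\kappa+t):(P,t)\in\mathcal K\}$ is convex and contains $\nu_0=\delta_0/\kappa$. Put $J(h,\nu)=\int(\kappa+R(h,\cdot))\,d\nu$, so that $\mathcal A=\sup_{\mathcal M}J$. On $L^2(\phi)$, each $J(\cdot,\nu)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. Since $\mathcal A(h)\ge J(h,\nu_0)=1+\|h\|^2/\kappa$ and $V_\kappa\le1+1/\kappa$, a minimizer exists.

Let $v=\sup_{\mathcal M}\inf_hJ\le V_\kappa$ and $\gamma\in(0,1)$. For each $\nu\in\mathcal M$, some $h$ has $J(h,(1-\gamma)\nu+\gamma\nu_0)\le v+\gamma$. This $h$ satisfies

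$$J(h,\nu)\le\frac{v+\gamma}{1-\gamma},\qquad\|h\|^2\le\frac{\kappa(v+\gamma)}{\gamma}.$$

The minimax theorem on this weakly compact ball gives $V_\kappa\le(v+\gamma)/(1-\gamma)$. Hence

$$V_\kappa=v=1+\sup_{(P,t)\in\mathcal K}\frac{B^*(\{P\})-t}{\kappa+t}=1+\sup_{t>0}\frac{G(t)}{\kappa+t}.$$

The last equality holds because $(\delta_0,0)\in\mathcal K$, so negative numerators can be ignored. The same argument applies to $\mathcal C$ with $\mathcal K_0$.

It remains to recover $G$ from the values. We claim that $G(t)=\inf_{\kappa>0}(V_\kappa-1)(\kappa+t)$. The inequality "$\le$" follows from the formula just proved. The function $G$ is nonnegative, nondecreasing and concave, so a supporting line at $t$ has intercept $\alpha\ge0$ and slope $\alpha'\ge0$. For $\kappa=(\alpha+\gamma)/(\alpha'+\gamma)$ we have $V_\kappa-1\le\alpha'+\gamma$, and so $(V_\kappa-1)(\kappa+t)\le G(t)+\gamma(1+t)$. This proves the claim. Likewise, the values $F_\kappa$ determine $G_0$. $\square$

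### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Enumerate the rationals as $c_1=0,c_2,\ldots$. For $b\sim P$, let $b_n$ be the first maximizer of $R(h,\cdot)$ among those $c_i$ with $i\le n$ and $|c_i|\le|b|$. The law of $b_n$ is in $\Gamma$. By lower semicontinuity, $R(h,b_n)\uparrow R^\uparrow(h,|b|)$. Monotone convergence gives the first claim, and $R^\uparrow(h,t)\ge\rho(t)$ gives the second. $\square$

**Lemma A.1.** *We have*

$$\frac1{\rho(m)}-1\le\frac{1+2m}{m^2}\quad(m>0),\qquad \frac1{\rho(m)}-1\le\frac{\pi^2}{m^2+4m}\quad(m\ge3).$$

*In particular, $\rho(m)\ge m^2/(m^2+\pi^2)$ for all $m\ge0$.*

*Proof.* Linear estimators show that $\rho(m)<1$. Let $h$ have risk at most $r^2<1$ on $[-m,m]$, and let $k$ be its bias function. The information inequality gives $k^2+(1+k')^2\le r^2$. Thus $|k|\le r$ and $-k'\ge1-\sqrt{r^2-k^2}$. Dividing and integrating over $[-m,m]$, with $r=\cos\alpha$ and $0<\alpha<\pi/2$, we get

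$$m\le\int_0^r\frac{dk}{1-\sqrt{r^2-k^2}}=\frac{\pi-\alpha}{\sin\alpha}-\frac\pi2 .$$

The integral is at most $r/(1-r)$, so $r\ge m/(1+m)$. Since $\alpha\ge\sin\alpha$, we also get $1-r^2\le\pi^2/(m+1+\pi/2)^2$. Let $r^2\downarrow\rho(m)$, and note that $(m+1+\pi/2)^2-\pi^2\ge m^2+4m$ for $m\ge3$. The last claim follows because $1+2m<\pi^2$ for $m\le3$. $\square$

**Lemma A.2.** *If $h$ is odd and $0\le h(x)/x\le\alpha$ for $x\neq0$, then $R(h,b)\le R(h,0)+(1+\frac32\alpha^2)b^2$.*

*Proof.* For odd $h$,

$$b\,\mathbb E_bh=\int_0^\infty h(x)\,b\,[\phi(x-b)-\phi(x+b)]\,dx,\tag{9}$$

and the factor multiplying $h(x)$ is nonnegative. Hence $R(h,b)\le b^2+\mathbb E[h(Z)^2Y]$, where $Y=e^{-b^2/2}\cosh(bZ)$. We have $\mathbb E[Z^2(Y-1)]=b^2$ and $Y\ge1-b^2/2$. So $\mathbb E[h(Z)^2(Y-1)]\le\alpha^2\mathbb E[Z^2(Y-1)_+]\le\frac32\alpha^2b^2$. $\square$

**Proof of the inequalities in Theorem 3.2.** Let $c=\mathcal C(h)$. Since $u(0)=0$ and $u\le1$,

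$$\kappa+R(h,0)\le c\kappa,\qquad\kappa+R(h,b)\le c\kappa+c\quad\text{for all }b.\tag{10}$$

We construct $h^\circ$ in three steps. Taking the odd part of $h$ preserves (10), by convexity and symmetry. Setting it to zero wherever $xh(x)<0$ also preserves (10), by (9). The last step truncates $|h(x)|$ at $1.1|x|$ and does not raise the risk at zero. For $b>0$, it can raise the loss only when $0<1.1D<b$, and then by at most $(b-1.1D)^2$. The risk at $b$ therefore rises by at most

$$e(b)=1.21\,\mathbb E(Z-b/11)_+^2\le\min(0.61,\ 11/b).$$

Here we used $(z-t)_+^2\le z_+^3/t$ and $\mathbb EZ_+^3<0.8$.

Since $h^\circ(D)$ lies between $0$ and $1.1D$,

$$(h^\circ(D)-b)^2\le\max\{b^2,(0.1b+1.1Z)^2\}\le b^2+1.35Z^2,$$

where we used $(0.1b+1.1Z)^2\le0.1b^2+(1.21/0.9)Z^2$.

Put $\Delta(b)=\kappa+R(h^\circ,b)-c\kappa$, an even function with $\Delta(0)\le0$. For $b>0$, these bounds and Lemma A.2 give

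$$\Delta(b)\le c+e(b),\qquad\Delta(b)\le y(b):=\min(2.82b^2,\ b^2+1.35).$$

Averaging the two with weights $\rho(b)$ and $1-\rho(b)$ gives

$$\Delta(b)\le\rho(b)\,[c+N(b)],\qquad N(b)=e(b)+y(b)\Big(\frac1{\rho(b)}-1\Big).$$

Lemma A.1 shows that $N\le\pi^2$:

- For $b\le1$, $N(b)\le0.61+2.82(1+2b)\le9.07$.
- For $1\le b\le3$, $N(b)\le0.61+1+2b+2.7/b+1.35/b^2$. This convex function equals $7.66$ and $8.66$ at the endpoints.
- For $b\ge3$, $(b^2+1.35)/(b^2+4b)\le1-1.5/b$, so $N(b)\le\pi^2+(11-1.5\pi^2)/b<\pi^2$.

Thus $\kappa+R(h^\circ,b)\le(c+\pi^2)(\kappa+\rho(|b|))$ for all $b$. Integrating against $P\in\Gamma(\eta)$ and applying Lemma 3.1 gives $\mathcal A(h^\circ)\le c+\pi^2$. Sharpness is proved at the end of Section A.3. $\square$

### A.3 Proofs for Section 4

Throughout, $\kappa$ is sufficiently small and $\Lambda=\Lambda_\kappa$. In Lemma A.3 and in the proof of Theorem 4.1, all implied constants are universal. The definition of $\lambda$ gives

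$$2\lambda\phi(\lambda)=2L\kappa\,(1-2\varepsilon+O(\varepsilon^2)).\tag{11}$$

For $b\ge0$, write $a=\lambda-b$ and $H(b)=b^2\Phi(a)$. Define $0<a_0<a_1$ by $\lambda\phi(a_0)=4$ and $\lambda\phi(a_1)=3$, and put $b_i=\lambda-a_i$. Then $a_i^2=\log L+O(1)$ and $a_1-a_0\asymp1/a_0$. For $b\le b_0$,

$$\lambda\phi(a)\le4,\qquad a\phi(a)\le4a_0/\lambda=O(\varepsilon).\tag{12}$$

On $[b_1,b_0]$ we have $H'(b)\le2b-3b^2/\lambda\le-\lambda/2$. Since $H$ is log-concave, it decreases on $[b_1,\infty)$. Moreover,

$$q(b_1)-H(b_0)\ge\lambda(a_1-a_0)/2-3\to\infty.\tag{13}$$

Hence $\bar q(t)=\Lambda$ for $t\ge b_0$, and $q(b_1)\le\Lambda\le b_0^2$. Since $q(b_1)=b_1^2-O(\lambda/a_1)$, expanding $b_i^2$ proves (4). We also have $\bar q(t)\le\min(t^2,\Lambda)$ for all $t$.

The next lemma is the constrained risk inequality together with its attainment.

**Lemma A.3.** *Uniformly in $b\in\mathbb R$ and $t\ge0$:*

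1. $\kappa+R(h_\kappa,0)\le(\Lambda-1)\kappa$.
2. $R(h_\kappa,b)\le\bar q(|b|)+O(\varepsilon)$.
3. *Every $h$ with $R(h,0)\le2L\kappa$ satisfies $R^\uparrow(h,t)\ge\bar q(t)-O(\varepsilon)$.*

*Proof.* Write $h_\kappa(x)=xp(x)$. Then $p\phi=(1-p)\phi(\lambda)$ and $p'=xp(1-p)$.

Let $\xi$ be a standard logistic variable and $W$ the minimum of two independent copies of $\xi$, both independent of $Z$. Then $\mathbb E\xi=0$ and $\mathbb EW=-1$, and both have tails $O(e^{-|y|})$. Taylor's theorem gives

$$|\Phi(a+y)-\Phi(a)-y\phi(a)|\le\tfrac12y^2(|a|+|y|)\phi(a)e^{|ay|}.$$

Consequently, for $Y\in\{\xi,W\}$, $s\ge1$ and $|a|\le s/2$,

$$\mathbb E\,\Phi(a+Y/s)=\Phi(a)+\phi(a)\,\mathbb EY/s+O\big((1+|a|)\phi(a)/s^2\big).\tag{14}$$

*Part 1.* Integration by parts gives

$$R(h_\kappa,0)=2\phi(\lambda)\int_0^\infty xp'=2\phi(\lambda)\int_0^\infty(1-p)\le2\phi(\lambda)(\lambda+1/\lambda).$$

By (11), $R(h_\kappa,0)/\kappa\le2L-4L\varepsilon+O(\log L)$. By (4), $\Lambda=2L-(2\sqrt2+o(1))L\varepsilon$. The claim follows since $4>2\sqrt2$.

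*Part 2.* By symmetry, take $b\ge0$. With $p=p(D)$,

$$R(h_\kappa,b)=\mathbb E[Z^2p^2]-2b\,\mathbb E[Zp(1-p)]+b^2\,\mathbb E(1-p)^2.\tag{15}$$

We have $(1-p(x))^2=\Pr(W>(x^2-\lambda^2)/2)$ and $(x^2-\lambda^2)/2\ge\lambda(x-\lambda)$. Therefore

$$\mathbb E(1-p)^2\le\mathbb E\,\Phi(a+W/\lambda).\tag{16}$$

Call a term negligible if it is $O(e^{-c\lambda})$ for some $c>0$. We consider four ranges.

(i) Let $b\le2\lambda/3$. By (9), $R(h_\kappa,b)\le b^2+\mathbb E[D^2p^2]$. The last term is negligible, because $p\le e^{-11\lambda^2/72}$ unless $|Z|>\lambda/6$. The difference $b^2-q(b)$ is also negligible.

(ii) Let $2\lambda/3\le b\le b_0$. By (14) and (16), the last term of (15) is at most $H(b)-b^2\phi(a)/\lambda+O(a\phi(a))$. This is $q(b)+O(\varepsilon)$, by (12) and $0\le\lambda-b^2/\lambda\le2a$.

In the first two terms of (15), the event $D<0$ contributes a negligible amount. On $0\le D\le\lambda$, put $y=\lambda-D=a-Z$. There $p\le e^{-\lambda y/2}$ and $\phi(a-y)\le\phi(a)e^{\lambda y/3}$. Hence, up to a negligible term,

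$$\mathbb E[Z^2p^2]\le\mathbb E[Z^2;Z>a]+\phi(a)\int_0^\infty(a+y)^2e^{-2\lambda y/3}\,dy=O(a\phi(a))=O(\varepsilon).$$

The integrand $-2bZp(1-p)$ of the middle term is positive only when $Z<0$. On $\{Z<0,\,D\ge0\}$ we have $p\le e^{-\lambda/2}$, so the positive contribution is negligible. Thus $R(h_\kappa,b)\le q(b)+O(\varepsilon)$.

(iii) Let $b_0\le b\le3\lambda/2$. The first term of (15) is at most one. The middle term is $O(1)$, because $|z|\phi(z)$ is bounded and

$$\int_0^\infty p(1-p)\le\int_0^{\lambda/2}p+\frac2\lambda\int_{\lambda/2}^\infty p'=O(1/\lambda).$$

By (14) and (16), the last term is at most $H(b)+O(1)$. By (13), $R(h_\kappa,b)\le H(b_0)+O(1)\le q(b_1)\le\bar q(b)$.

(iv) Let $b\ge3\lambda/2$, so that $a\le-b/3$. By (16) and Chebyshev's inequality,

$$R(h_\kappa,b)\le2+2b^2\Pr(W/\lambda-Z\ge b/3)=O(1).$$

This is below $\bar q(b)=\Lambda$.

*Part 3.* Since $\bar q$ is constant beyond $b_0$, it suffices to show that $\max_\pm R(h,\pm b)\ge q(b)-O(\varepsilon)$ for $0\le b\le b_0$.

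If $b\le2\lambda/3$, the Cauchy–Schwarz inequality and (11) give

$$|\mathbb E_bh|\le R(h,0)^{1/2}e^{b^2/2}=O(\lambda^{1/2}e^{-\lambda^2/36}).$$

Hence $R(h,b)\ge b^2-2b|\mathbb E_bh|\ge q(b)-O(\varepsilon)$.

If $2\lambda/3\le b\le b_0$, put $\omega=\phi(a)/\phi(\lambda)$. For each $x$,

$$\min_{y}\big\{\omega\phi(x)y^2+\phi(x-b)(y-b)^2\big\}=\frac{b^2\phi(x-b)}{1+e^{b(x-\lambda)}} .$$

Apply this to $y=h(x)$ and to $y=-h(-x)$, integrate over $x>0$, and average. This gives

$$\frac\omega2R(h,0)+\frac{R(h,b)+R(h,-b)}2\ge b^2\big[\mathbb E\,\Phi(a+\xi/b)-\Phi(-b)\big]=H(b)-O(\varepsilon),$$

by (12) and (14), since $a\le b/2$. By (11) and (12),

$$\frac\omega2R(h,0)\le\lambda\phi(a)(1+O(\varepsilon))=\lambda\phi(a)+O(\varepsilon).$$

Subtracting proves the claim. $\square$

**Proof of Theorem 4.1.** We treat both games at once. Consider any family of pairs $(\Gamma,\beta)$ with $\Gamma$ solid and $B^*(\Gamma)\le\beta\le1$. Suppose that it includes $(\{\delta_0\},0)$ and that its sets have dense union. Define

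$$\mathcal E(h)=\sup_{(\Gamma,\beta)}\sup_{P\in\Gamma}\frac{\kappa+B(h,P)}{\kappa+\beta},\qquad T=\sup_{(\Gamma,\beta)}\sup_{P\in\Gamma}\frac{\int\bar q(|b|)\,dP}{\kappa+\beta}.$$

The pairs $(\Gamma(\eta),\beta(\eta))$ give $\mathcal E=\mathcal A$. For a solid class, $u$ is even, nondecreasing in $|b|$, and at least $\rho(|b|)$. Pairing the set of all priors on $[-m,m]$ with $u(m)$, for $m\ge0$, therefore gives $\mathcal E=\mathcal C$. In each case $T$ is the corresponding supremum in (5). It remains to prove

$$T-O(\varepsilon)\le\inf_h\mathcal E(h)\le\mathcal E(h_\kappa)\le T+O(\varepsilon).$$

*Step 1: the size of $T$.* Approximating $\delta_{b_0}$ weakly gives $T\ge\Lambda/(1+\kappa)\ge\Lambda-1$. Lemma A.1 gives $\bar q(t)\le\min(t^2,\Lambda)\le(\Lambda+\pi^2)\rho(t)$. By Lemma 3.1, $T\le\Lambda+\pi^2$.

*Step 2: pairs with small oracle risk.* Let $\beta\le\beta_0:=t_0\rho(2)$ and $P\in\Gamma$, and put $t=P(|b|>2)$. Lemma 3.1 gives $t\le t_0$. By solidity, $(1-t)\delta_0+t\delta_2\in\Gamma$, so (8) gives $t\le\beta/2$. Lemmas 3.1 and A.1 also give $\int_{|b|\le2}b^2\,dP\le14\beta$.

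It follows that $\int\bar q(|b|)\,dP\le(14+\Lambda/2)\beta$, so these pairs do not affect $T$. By Lemmas A.2 and A.3,

$$\kappa+B(h_\kappa,P)\le(\Lambda-1)\kappa+\Big(35+\frac{\Lambda+1}2\Big)\beta\le T(\kappa+\beta).$$

*Step 3: the remaining pairs.* If $\beta>\beta_0$, the denominators are bounded away from zero. Lemma A.3(2) and Step 2 then give $\mathcal E(h_\kappa)\le T+O(\varepsilon)$, which is below $2L$ by (4) and Step 1.

Conversely, let $\mathcal E(h)\le2L$. The pair $(\{\delta_0\},0)$ forces $R(h,0)\le2L\kappa$. For every pair and every $P\in\Gamma$, Lemmas 3.1 and A.3(3) give

$$\sup_{Q\in\Gamma}B(h,Q)\ge\int\bar q(|b|)\,dP-O(\varepsilon).$$

Dividing by $\kappa+\beta$ and taking the supremum over pairs with $\beta>\beta_0$ gives $\mathcal E(h)\ge T-O(\varepsilon)$. $\square$

**Proof of Corollary 4.2.** We use three standard facts (Johnstone, 2019, Chapter 4). For a convex set of priors, $B^*(\Gamma)=\sup_{P\in\Gamma}B^*(\{P\})$. Brown's identity states that $B^*(\{P\})=1-I(P*\phi)$. The Fisher information of a probability law is positive, weakly lower semicontinuous, and not increased by convolution.

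By the first two facts and scaling, $\eta^2(1-\beta(\eta))$ is the infimum of the Fisher information of $X+Z/\eta$, where $X$ is independent of $Z$ and has its law in $\Gamma$. By the third fact and compactness,

$$\eta^2(1-\beta(\eta))\to I^*\qquad(\eta\to\infty).\tag{17}$$

Since $u(b)=\beta(|b|)$ and $b_0^2\sim\Lambda$, (5) gives

$$V_\kappa\ge F_\kappa\ge\frac{\Lambda}{\kappa+\beta(b_0)}-O(\varepsilon)=\Lambda+I^*+o(1).$$

Suppose the matching upper bound fails. By (5), there are $\gamma>0$, a sequence $\kappa_n\to0$, radii $\eta_n$ and variables $X_n$ with laws in $\Gamma$ such that, with $\Lambda=\Lambda_{\kappa_n}$,

$$\mathbb E\min(\eta_n^2X_n^2,\Lambda)\ge(\Lambda+I^*+\gamma)\beta(\eta_n),\qquad\beta(\eta_n)>\beta_0.\tag{18}$$

The second inequality comes from Step 2 above. Tightness and (18) imply $\liminf\eta_n^2/\Lambda>0$, so $\beta(\eta_n)\to1$. Then (18) forces $\min(\eta_n^2X_n^2/\Lambda,1)\to1$ in probability. It also gives $\Lambda(1-\beta(\eta_n))\ge(I^*+\gamma)\beta(\eta_n)$, so $\liminf\Lambda/\eta_n^2>1$ by (17).

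Hence $\Pr(|X_n|\ge c)\to1$ for some $c>1$. By solidity, the laws of $c\,\mathbf 1\{|X_n|\ge c\}$ lie in $\Gamma$. They converge to $\delta_c$, which contradicts the normalization of the closed set $\Gamma$.

For the contamination class, apply Lemma 3.1 to $(1-\eta)\delta_0+\eta\delta_m$ and let $m\to\infty$. This gives $\beta(\eta)\ge\eta$. Also $\int\bar q(|b|)\,dP\le\eta\Lambda$ on $\Gamma(\eta)$, so (5) gives $V_\kappa\le\Lambda+O(\varepsilon)$. Finally, $F_\kappa\ge\Lambda/(1+\kappa)-O(\varepsilon)$ by (5). $\square$

**Proof of sharpness in Theorem 3.2.** The set $\Gamma(\eta)$ in (2) contains $P_\eta=e^{-\eta}\delta_0+(1-e^{-\eta})\delta_\eta$. By Lemma 3.1 and the support restriction,

$$(1-e^{-\eta})\rho(\eta)\le\beta(\eta)\le\rho(\eta).$$

For the support class, (17) reads $1-\rho(m)\sim\pi^2/m^2$. Using $P_{b_0}$ in (5) therefore gives

$$V_\kappa\ge\frac{(1-e^{-b_0})\Lambda}{\kappa+\rho(b_0)}-O(\varepsilon)=\Lambda+\pi^2+o(1).$$

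On the other hand, $u(b)=\beta(e^{|b|}-1)=1-O(e^{-2|b|})$. So $\bar q(|b|)/(\kappa+u(b))\le\Lambda+o(1)$ uniformly over $b^2\ge\Lambda/2$. For $b^2\le\Lambda/2$, the same ratio is at most $b^2+\pi^2\le\Lambda$, by $u\ge\rho$ and Lemma A.1. Hence $F_\kappa\le\Lambda+o(1)$ by (5). Together with $V_\kappa-F_\kappa\le\pi^2$, this proves that $V_\kappa-F_\kappa\to\pi^2$. $\square$
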